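# Nonparametric density estimation for high-dimensional bounded data under a Dobrushin condition: a cube-root law by multiplicative bias correction

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many observations are needed to estimate a density on $[0,1]^d$ with weakly dependent coordinates. The log-density is assumed to be Hölder smooth in each coordinate separately, with a bound independent of $d$. Dependence is measured by the constant $\alpha$ in the odds-ratio form of Dobrushin's condition. No graph, sparsity or bound on the order of the interactions is assumed. For $0<\alpha<1$ and small $\varepsilon$, the logarithm of the minimax sample size for $L^1$ error $\varepsilon$ has the exact order $\min\{d,(d/\varepsilon^2)^{1/3}\}\log(d/\varepsilon)$. For every $\alpha>1$ and a sufficiently large Hölder bound, it has order $d$ at fixed small $\varepsilon$. The cube-root bound is attained by multiplying a pilot density by a non-negative correction factor. The estimator is selected from a large finite list and is not computationally efficient.

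**Keywords:** Bias correction, Curse of dimensionality, Dobrushin's condition, Multivariate density estimation

## 1. Introduction

Multiplicative bias correction ("MBC") goes back to Terrell and Scott (1980), who combined estimates geometrically, and to Jones et al. (1995) and Hjort and Glad (1995), who multiplied a pilot by an estimate of the ratio between the density and the pilot. Hirukawa (2010) adapted the method to the unit interval. Funke and Kawka (2014) treated $d$-dimensional bounded data and obtained a mean squared error of order $n^{-8/(8+d)}$ at interior points. They also remarked that the curse of dimensionality is severe beyond three dimensions. Smoothness alone does not change this. Over classical smoothness classes, the dimension can grow only about logarithmically in $n$ (McDonald, 2017).

The known remedies prescribe a structure. For densities that are Markov with respect to a graph, Vandermeulen et al. (2024a, b) replace $d$ by a graph parameter, which for positive Lipschitz densities is the size of the largest clique. For binary models with interactions of bounded order and strength, polynomial sample sizes suffice (Klivans and Meka, 2017; see also Anari et al., 2023). These results give no gain when the graph is complete and interactions of all orders are present.

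We ask what weak dependence alone is worth. Its classical formulation is the condition of Dobrushin (1968), which says that the total influence $\alpha$ of the other coordinates on any one coordinate is less than one. We measure influence by odds ratios and assume coordinatewise Hölder smoothness of the log-density. Let $n^*$ be the minimax sample size for a fixed small $L^1$ error. We prove, as $d\to\infty$,

$$
\log n^*\asymp d^{1/3}\log d\quad(0<\alpha<1),\qquad\qquad \log n^*\asymp d\quad(\alpha>1),
$$

where the second statement requires a sufficiently large Hölder bound. Thus Dobrushin's constant is the threshold for the curse of dimensionality, and below it the effective dimension is $d^{1/3}$. We know of no earlier subexponential bound for this class.

The exponent $1/3$ comes from MBC. With a frequency cut-off of order $k$, our pilot has squared bias at most of order $d/k^2$. One multiplicative correction reduces this to $d/k^3$ at the same order of complexity. The smoothing is performed by the Gibbs sampler of the pilot, so it changes with the pilot.

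Several tools are borrowed. Lemma 5.1 follows an argument of Marton (2019), modified so that its constant does not depend on the number of states. Lemma 5.2 uses the hypercontractivity argument of Gross (1975), as applied to finite chains by Diaconis and Saloff-Coste (1996). Lemma 5.3 is a Bochner-type inequality; compare Boudou et al. (2006). The pilot is built by steps of the kind introduced by Frank and Wolfe (1956), and related multiplicative updates occur in Cranko and Nock (2018). The first lower bound uses a smoothed version of rounding by exponential clocks (Buchbinder et al., 2013).

Section 2 defines the estimator and bounds its risk. Section 3 gives the lower bounds, and Section 4 concludes. The Appendix contains the proofs.

## 2. Nonparametric MBC estimation in growing dimension

Fix $s,L,\alpha>0$ and let $d\ge2$. Throughout, $c,C,C_0,C_1,\dots$ are positive constants depending only on $s,L,\alpha$.

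### 2.1. Definition of the estimator

For a real function $H$ of $d$ variables, put $J_{ii}(H)=0$ and, for $i\ne j$,

$$
J_{ij}(H)=\tfrac14\sup_{x,y}\big|H(x)-H(x^i)-H(x^j)+H(x^{ij})\big|.
$$

Here $x^i$, $x^j$ and $x^{ij}$ arise from $x$ by replacing coordinate $i$, coordinate $j$, or both, by those of $y$. For $H=\log f$, this is a quarter of the largest conditional log odds ratio. The matrix $J(H)$ is symmetric, and $\|J(H)\|$ denotes its spectral norm. This norm is monotone on non-negative matrices, so $H\mapsto\|J(H)\|$ is a seminorm.

Let $\alpha<1$. Divide the cube into $M^d$ equal cells, where $M\ge2$, indexed by $\mathcal X=\{1,\dots,M\}^d$. We identify a probability vector on $\mathcal X$ with its histogram density. Let $\mathcal C$ be the set of all $H:\mathcal X\to\mathbb R$ which satisfy $\|J(H)\|\le\alpha$ and change by at most $L$ when one coordinate changes. This set is convex and contains $0$.

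For $G\in\mathcal C$, let $\mu_G$ be the probability vector proportional to $e^G$, with expectation $E_G$ and variance $\operatorname{Var}_G$. On $L^2(\mu_G)$, let $E_i$ be the conditional expectation given all coordinates except the $i$th, and define

$$
D_i=I-E_i,\qquad \mathcal L_G=\sum_{i=1}^dD_i,\qquad
\mathcal E_G(u)=\langle u,\mathcal L_Gu\rangle=\sum_{i=1}^d\|D_iu\|_2^2 .
$$

The operator $-\mathcal L_G$ generates the Gibbs sampler of $\mu_G$.

The smoothing parameter is a number $k\in[1,d]$. Put

$$
\delta^2=d/k^3,\qquad \lambda=2C_1k,\qquad \eta=1/(C_2d^5),
$$

where $C_1,C_2\ge1$ are specified in the Appendix. Let $\Pi_G$ be the projection onto the eigenfunctions of $\mathcal L_G$ with eigenvalue at most $\lambda$.

*Pilots.* For each $G\in\mathcal C$, fix a maximal set $\mathcal N_G\subset\mathcal C$ whose distinct elements $H,H'$ satisfy $\operatorname{Var}_G(\Pi_G(H-H'))>\delta^2$. Let $\mathcal P$ consist of all functions that can be reached from $0$ by at most $\lceil Ld^3/\eta\rceil$ moves

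$$
G\longmapsto(1-\eta)G+\eta H',\qquad H'\in\mathcal N_G .
$$

Each move replaces $\mu_G$ by a normalized geometric mean of two densities.

*Corrections.* For each $G\in\mathcal P$, fix a maximal $\delta$-separated subset of the unit sphere in the range of $\Pi_G$. Each element $\psi$ of this set gives a probability density

$$
\mu_G\,\psi^2 .
$$

*Selection.* Call these densities $g_1,\dots,g_R$. Given $n$ independent observations from $f$, let $\hat f$ be the minimum distance estimate of Yatracos (1985) among them. For every density $f$ it satisfies

$$
E\|\hat f-f\|_1\le3\min_l\|g_l-f\|_1+4\sqrt{\frac{\log(2R^2)}{2n}};\tag{2.1}
$$

see Devroye and Lugosi (2001, Chapters 2 and 6).

### 2.2. Bias and stochastic error

With $\ell=\lceil s\rceil-1$, define for a function $g$ on $[0,1]$

$$
[g]_s=\sum_{r=1}^{\ell}\|g^{(r)}\|_\infty+\sup_{y\ne y'}\frac{|g^{(\ell)}(y)-g^{(\ell)}(y')|}{|y-y'|^{s-\ell}} .
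$$

**Assumption 1.** The density $f$ is positive on $[0,1]^d$. As a function of any one coordinate, with the others fixed, $[\log f]_s\le L$.

**Assumption 2.** $\|J(\log f)\|\le\alpha$.

Let $\mathcal F_d$ be the class of densities satisfying both assumptions. Assumption 2 follows from the row-sum condition

$$
\max_i\sum_jJ_{ij}(\log f)\le\alpha.\tag{2.2}
$$

For $\alpha<1$, condition (2.2) implies Dobrushin's original condition, which is stated in total variation; see (5.1). It holds if $\log f=\sum_S\Phi_S(x_S)$ with $\sum_{S\ni i}(|S|-1)\|\Phi_S\|_\infty\le\alpha$ for every $i$, which is the criterion of Simon (1979). It also holds if $\sum_{j\ne i}\|\partial_i\partial_j\log f\|_\infty\le4\alpha$ for every $i$.

**Theorem 2.1.** *Let $\alpha<1$. For every $H\in\mathcal C$ there is a pilot $G\in\mathcal P$ such that*

$$
\mathcal E_G\big(\sqrt{\mu_H/\mu_G}\big)\le Cd/k^2,
$$

*and one of its corrections satisfies $\|\mu_G\psi^2-\mu_H\|_1^2\le Cd/k^3$. Moreover, $\log R\le(dM)^{Ck}$.*

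**Theorem 2.2.** *Under Assumptions 1 and 2 with $\alpha<1$,*

$$
E\|\hat f-f\|_1\le C\Big(dM^{-\min(s,1)}+\sqrt{d/k^3}\Big)+\sqrt{(dM)^{Ck}/n}.
$$

**Remark 2.3.** By the Poincaré inequality in Lemma 5.1, the first bound in Theorem 2.1 gives $\|\mu_G-\mu_H\|_1^2\le Cd/k^2$. This is informative only when $k$ is at least of order $\sqrt d$. For $k$ of order $d^{1/3}$, the pilot need not be close to the target. The correction works because the square root of their ratio is smooth for the Gibbs sampler of the pilot.

### 2.3. Sufficient sample size

Let $n^*(d,\varepsilon)$ be the smallest $n$ for which some estimator $\tilde f$ satisfies $\sup_{f\in\mathcal F_d}E\|\tilde f-f\|_1\le\varepsilon$. Define

$$
d_\varepsilon=\min\{d,(d/\varepsilon^2)^{1/3}\}.
$$

**Theorem 2.4.** *Let $\alpha<1$. For all $d\ge2$ and $0<\varepsilon\le1$,*

$$
\log n^*(d,\varepsilon)\le C\,d_\varepsilon\log(d/\varepsilon).
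$$

For $\varepsilon\le1/d$ this is the classical order $d\log(1/\varepsilon)$, attained by a histogram. The gain occurs for $\varepsilon\gg1/d$.

## 3. Optimality

The bound of Theorem 2.4 is sharp for every smoothness and every positive amount of dependence.

**Theorem 3.1.** *Let $0<\alpha<1$. There is $\varepsilon_0=\varepsilon_0(s,L,\alpha)>0$ such that, for all $d\ge2$ and $0<\varepsilon\le\varepsilon_0$,*

$$
\log n^*(d,\varepsilon)\ge c\,d_\varepsilon\log(d/\varepsilon).
$$

The constant one in the dependence condition cannot be increased.

**Theorem 3.2.** *Let $\alpha>1$. There is $L_0=L_0(s,\alpha)$ such that, for $L\ge L_0$, $0<\varepsilon<1/4$ and all sufficiently large $d$,*

$$
c\,d\le\log n^*(d,\varepsilon)\le C\,d/\varepsilon^2 .
$$

The densities used in both lower bounds satisfy (2.2). Hence all results remain true when (2.2) replaces Assumption 2.

**Corollary 3.3.** *Let $0<\alpha<1$ and $d_n\ge2$. The minimax $L^1$ risk over $\mathcal F_{d_n}$ tends to zero if and only if*

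$$
d_n=o\big((\log n/\log\log n)^3\big).
$$

In the setting of Theorem 3.2, by contrast, consistency requires $d_n=O(\log n)$.

## 4. Conclusion

For coordinatewise smooth log-densities on the cube, the odds-ratio form of Dobrushin's condition reduces the effective dimension at fixed accuracy from $d$ to $d^{1/3}$. A multiplicatively corrected pilot attains this order, and no estimator improves on it. For large Hölder bounds, the reduction disappears as soon as the dependence constant exceeds one.

We have not treated the critical value $\alpha=1$, nor the total variation form of Dobrushin's condition, for which the convexity used here is not available. It also remains open whether the cube-root law can be attained in time polynomial in the sample size.

## 5. Appendix

Until the proof of Theorem 3.2 we assume $\alpha<1$. For $G\in\mathcal C$ and $\nu=\mu_G$, let $\nu_i(\cdot|x)$ be the conditional law of coordinate $i$ given the others. Its values lie in $[e^{-L}/M,e^L/M]$. The symbols $\operatorname{Var}_i$, $\operatorname{Cov}_i$ and $\operatorname{Ent}_i$ refer to this law, where $\operatorname{Ent}g=E(g\log g)-Eg\log Eg$.

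If $x$ and $y$ differ only in a coordinate $j\ne i$, then

$$
\Big|\log\frac{\nu_i(\cdot|x)}{\nu_i(\cdot|y)}\Big|\le4J_{ij}(G),\qquad
\operatorname{TV}\big(\nu_i(\cdot|x),\nu_i(\cdot|y)\big)\le J_{ij}(G).\tag{5.1}
$$

Indeed, the log-ratio has oscillation at most $4J_{ij}(G)$, and its range meets both $(-\infty,0]$ and $[0,\infty)$. Along the exponential path between the two laws, the derivative of the probability of a set is the covariance of its indicator with the log-ratio. This covariance is at most a quarter of the oscillation.

**Lemma 5.1.** *For $G\in\mathcal C$, $g>0$ and any $u$,*

$$
\operatorname{Ent}_G g\le C_0\sum_iE_G\operatorname{Ent}_i g,\qquad
\operatorname{Var}_Gu\le C_0\,\mathcal E_G(u).
$$

*Proof.* The second inequality follows from the first by putting $g=1+tu$ and letting $t\to0$. For the first, normalize $g$ so that $p=g\nu$ is a probability vector. Put

$$
\Delta_i=E_p\operatorname{KL}\big(p_i(\cdot|X)\,\|\,\nu_i(\cdot|X)\big)=E_G\operatorname{Ent}_ig .
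$$

Let $p^i,\nu^i$ be the one-dimensional marginals. We first show that

$$
\sum_i\operatorname{KL}(p^i\|\nu^i)\le C_0\sum_i\Delta_i.\tag{5.2}
$$

Run the Gibbs samplers of $p$ and $\nu$ together, updating the same uniformly chosen coordinate by a maximal coupling. Let $(X,Y)$ have a stationary law of this chain. Its marginals are $p$ and $\nu$. Write $J=J(G)$ and $e_i=P(X_i\ne Y_i)$. Stationarity, Pinsker's inequality and (5.1) give

$$
e_i=E\operatorname{TV}\big(p_i(\cdot|X),\nu_i(\cdot|Y)\big)\le\sqrt{\Delta_i}+(Je)_i .
$$

Hence $\sum_ie_i^2\le(1-\alpha)^{-2}\sum_i\Delta_i$.

Let $m^i=E\nu_i(\cdot|X)$. By joint convexity, $\operatorname{KL}(p^i\|m^i)\le\Delta_i$. Since $\nu^i=E\nu_i(\cdot|Y)$, the first part of (5.1) and the bounds on $\nu_i$ show that $|m^i/\nu^i-1|$ and $|\log(m^i/\nu^i)|$ are at most $C(Je)_i$. Therefore

$$
\begin{aligned}
\operatorname{KL}(p^i\|\nu^i)
&=\operatorname{KL}(p^i\|m^i)+\sum_a\big(p^i(a)-m^i(a)\big)\log\frac{m^i(a)}{\nu^i(a)}+\operatorname{KL}(m^i\|\nu^i)\\
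&\le\Delta_i+C\sqrt{\Delta_i}\,(Je)_i+C(Je)_i^2 .
\end{aligned}
$$

Summation proves (5.2), with a constant $C_0\ge1$.

Now use induction on the dimension, dimension one being trivial. Fixing a coordinate preserves both conditions defining $\mathcal C$. The chain rule and the induction hypothesis thus give, for every $i$,

$$
\operatorname{KL}(p\|\nu)\le\operatorname{KL}(p^i\|\nu^i)+C_0\sum_{j\ne i}\Delta_j .
$$

Average over $i$ and apply (5.2). □

**Lemma 5.2.** *For $G\in\mathcal C$ and $\lambda\ge1$, the operator $\mathcal L_G$ has at most $(dM)^{C\lambda}$ eigenvalues in $[0,\lambda]$, counted with multiplicity.*

*Proof.* Put $Q=e^LM$. We claim that, for $g>0$ and $q\ge2$,

$$
\operatorname{Ent}_i(g^q)\le8(q+\log Q)\operatorname{Cov}_i(g,g^{q-1}).\tag{5.3}
$$

Normalize so that $E_ig^q=1$. Then $z=g^q\le Q$ and $E_ig\le1$. Define

$$
\varphi_1(z)=z\log z-z+1,\qquad \varphi_2(z)=(1-1/q)z+1/q-z^{1-1/q}.
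$$

The entropy equals $E_i\varphi_1(z)$, and the covariance is at least $1-E_iz^{1-1/q}=E_i\varphi_2(z)$. Both functions and their first derivatives vanish at $1$. For $z\le e^q$ we have $\varphi_1''\le2eq\,\varphi_2''$, so $\varphi_1\le8q\,\varphi_2$. For $e^q\le z\le Q$ we have $\varphi_1\le z\log Q$ and $\varphi_2\ge(1/2-1/e)z\ge z/8$. This proves (5.3).

For $g_t=e^{-t\mathcal L_G}g$ and a differentiable exponent $q=q(t)$,

$$
\frac d{dt}\log\|g_t\|_q=\frac1{E_Gg_t^q}\Big(\frac{q'}{q^2}\operatorname{Ent}_G(g_t^q)-\sum_iE_G\operatorname{Cov}_i(g_t,g_t^{q-1})\Big).
$$

By Lemma 5.1 and (5.3), this is non-positive if $q(0)=2$ and $q'=q^2/(8C_0(q+\log Q))$. The exponent reaches $q_1=2+d\log Q$ at time

$$
T=8C_0\int_2^{q_1}\Big(\frac1q+\frac{\log Q}{q^2}\Big)dq\le C\log(dM).
$$

Since $\mu_G\ge Q^{-d}$, we have $\|\cdot\|_\infty\le e\|\cdot\|_{q_1}$. The positivity-preserving operator $e^{-T\mathcal L_G}$ therefore has norm at most $e$ from $L^2$ to $L^\infty$. It follows that $\operatorname{tr}e^{-2T\mathcal L_G}\le e^2$, so the number of eigenvalues in $[0,\lambda]$ is at most $e^{2+2\lambda T}$. □

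**Lemma 5.3.** *There is $C_1\ge1$ such that, for $G,H,H'\in\mathcal C$, $u=H-H'$ and $k\ge1$,*

$$
\|\mathcal L_Gu\|_2^2\le C_1\big(k\,\mathcal E_G(u)+d/k\big).
$$

*Proof.* Put $K=J(G)+J(u)$, so that $\|K\|\le3$, and write $u_i=D_iu$. Let $i\ne j$. The value $u_i(x)$ is the average, under $\nu_i(\cdot|x)$, of differences of $u$ in coordinate $i$. These differences are bounded by $2L$. Changing $x_j$ changes each of them by at most $4J_{ij}(u)$, and changes the averaging law by at most $J_{ij}(G)$ in total variation. Hence $\|D_ju_i\|_\infty\le CK_{ij}$.

Let $E_{ij}$ be the conditional expectation given all coordinates except $i$ and $j$. By (5.1), the conditional law of these two coordinates has a density between $e^{-4K_{ij}}$ and $e^{4K_{ij}}$ with respect to the product of its marginals. Thus $\|E_iE_j-E_{ij}\|\le e^{4K_{ij}}-1\le CK_{ij}$, and the same holds for $E_jE_i$. Since $D_i$ and $D_j$ are orthogonal projections,

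$$
\begin{aligned}
\langle u_i,u_j\rangle=\langle u_i,D_iD_ju_j\rangle
&=\langle D_ju_i,D_iu_j\rangle+\langle u_i,(E_iE_j-E_jE_i)u_j\rangle\\
&\le CK_{ij}^2+CK_{ij}\|u_i\|_2\|u_j\|_2 .
\end{aligned}
$$

Use this bound if $K_{ij}\le1/k$, and the Cauchy–Schwarz inequality otherwise. In both cases,

$$
\langle u_i,u_j\rangle\le CK_{ij}\big(k\|u_i\|_2\|u_j\|_2+1/k\big).
$$

Sum over $i\ne j$, use $\|K\|\le3$, and add the diagonal terms, whose sum is $\mathcal E_G(u)$. □

We record two consequences for such $u$, with $\lambda=2C_1k$. The spectral theorem gives

$$
\mathcal E_G(u)\le\lambda\operatorname{Var}_G(\Pi_Gu)+\|\mathcal L_Gu\|_2^2/\lambda,\qquad
\operatorname{Var}_Gu\le\operatorname{Var}_G(\Pi_Gu)+\mathcal E_G(u)/\lambda .
$$

Inserting Lemma 5.3 and rearranging, we obtain

$$
\mathcal E_G(u)\le2\lambda\operatorname{Var}_G(\Pi_Gu)+d/k^2,\qquad
\operatorname{Var}_Gu\le3\operatorname{Var}_G(\Pi_Gu)+\delta^2.\tag{5.4}
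$$

**Lemma 5.4.** *For $G,H\in\mathcal C$, we have $\mathcal E_G(\sqrt{\mu_H/\mu_G})\le C\,\mathcal E_G(H-G)$.*

*Proof.* Put $u=H-G$. Let $\phi_i$ be the standard deviation of $u$ when coordinate $i$ is uniform and the others are fixed, and set $F=\sum_i\phi_i^2$. The functions $G_t=G+tu$, $0\le t\le1$, belong to $\mathcal C$. Their conditional laws are comparable to the uniform law, so

$$
cE_{G_t}F\le\mathcal E_{G_t}(u)\le CE_{G_t}F .
$$

Changing coordinate $j$ changes $\phi_i$ by at most $2J_{ij}(u)$. Let $X\sim\mu_{G_t}$, and obtain $X'$ by resampling coordinate $j$ from its conditional law. Then

$$
|F(X)-F(X')|\le2\sum_iJ_{ij}(u)\big(\phi_i(X)+\phi_i(X')\big).
$$

Since $X'$ has the same law as $X$ and $\|J(u)\|\le2$,

$$
\mathcal E_{G_t}(F)\le C\sum_jE_{G_t}\Big(\sum_iJ_{ij}(u)\phi_i\Big)^2\le CE_{G_t}F .
$$

Lemma 5.1 now gives

$$
\frac d{dt}E_{G_t}F=\operatorname{Cov}_{G_t}(F,u)\le C_0\sqrt{\mathcal E_{G_t}(F)\,\mathcal E_{G_t}(u)}\le CE_{G_t}F .
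$$

Hence $E_HF\le CE_GF\le C\mathcal E_G(u)$.

Finally, $r=\mu_H/\mu_G$ is proportional to $e^u$, and $u$ changes by at most $2L$ in one coordinate. Under $\mu_G$ we therefore have $\operatorname{Var}_i\sqrt r\le C(E_ir)\phi_i^2$. As $\phi_i$ does not depend on coordinate $i$, taking expectations and summing gives $\mathcal E_G(\sqrt r)\le CE_HF$. □

***Proof of Theorem 2.1.*** Fix $H\in\mathcal C$ and start from $G=0$. At a current value $G$, put $u=H-G$, and stop if $\operatorname{Var}_Gu\le16\delta^2$.

Otherwise, by maximality of $\mathcal N_G$ and (5.4), there is $H'\in\mathcal N_G$ with $\operatorname{Var}_G(H-H')\le4\delta^2$. Put $v=H'-G$ and $\Phi(t)=\operatorname{KL}(\mu_{G+tv}\|\mu_H)$. Then $\Phi'(t)=\operatorname{Cov}_{G+tv}(v,tv-u)$. Since $v=u-(H-H')$ and $k\le d$,

$$
\Phi'(0)\le-\operatorname{Var}_Gu+2\delta\sqrt{\operatorname{Var}_Gu}\le-8\delta^2\le-8d^{-2}.
$$

The second derivative is the sum of a variance and a third joint cumulant of functions with oscillation at most $4Ld$. Thus $|\Phi''|\le C_2d^3$ on $[0,1]$, which defines $C_2\ge1$. By the choice of $\eta$,

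$$
\Phi(\eta)\le\Phi(0)-\eta d^{-2}.
$$

Replace $G$ by $G+\eta v$ and repeat. The initial divergence is at most $Ld$, so the procedure stops after at most $Ld^3/\eta$ moves, at some $G\in\mathcal P$. There (5.4) gives $\mathcal E_G(u)\le32\lambda\delta^2+d/k^2\le Cd/k^2$. Lemma 5.4 proves the first assertion.

For $r=\mu_H/\mu_G$, the function $\sqrt r$ is a unit vector in $L^2(\mu_G)$, and

$$
\|\sqrt r-\Pi_G\sqrt r\|_2^2\le\mathcal E_G(\sqrt r)/\lambda\le C\delta^2 .
$$

The projection is non-zero because its mean is positive. Normalize it and take the nearest correction $\psi$. Then $\|\sqrt r-\psi\|_2\le C\delta$, and

$$
\|\mu_H-\mu_G\psi^2\|_1\le\|\sqrt r-\psi\|_2\,\|\sqrt r+\psi\|_2\le C\delta .
$$

It remains to count. By Lemma 5.2, each $\Pi_G$ has rank at most $N=(dM)^{Ck}$. The vectors $\Pi_GH-E_GH$, $H\in\mathcal C$, have norm at most $Ld$. Comparison of volumes gives $|\mathcal N_G|\le(1+2Ld/\delta)^N$, and at most $(1+2/\delta)^N$ corrections per pilot. Since $\delta\ge1/d$ and there are at most $Cd^8$ moves, $\log R\le Cd^8N\log d\le(dM)^{Ck}$. □

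***Proof of Theorem 2.2.*** Let $H$ be the restriction of $\log f$ to the centres of the cells. Then $H\in\mathcal C$. Within a cell, $\log f$ varies by at most $\theta=LdM^{-\min(s,1)}$. The histogram $\mu_H$ is therefore within a factor $e^{\pm2\theta}$ of $f$, and its $L^1$ distance from $f$ is at most $\min(2,e^{2\theta}-1)\le C\theta$. Combine Theorem 2.1 with (2.1). □

***Proof of Theorem 2.4.*** Take $M=\lceil(C_3d/\varepsilon)^{1/\min(s,1)}\rceil$ and $k=C_3(d/\varepsilon^2)^{1/3}$, with $C_3$ large. Then $\log(dM)\le C\log(d/\varepsilon)$. If $k\le d$, Theorem 2.2 gives risk at most $\varepsilon$ for $n\ge4(dM)^{Ck}/\varepsilon^2$. If $k>d$, then $d\le C_3d_\varepsilon$, and we use the ordinary histogram, whose risk is at most $C\theta+\sqrt{M^d/n}$. □

***Proof of Theorem 3.1.*** Let $A$ be an absolute constant, chosen below, and put

$$
m=\min\Big\{d,\Big\lfloor\Big(\frac{\alpha^2d}{8A^2\varepsilon^2}\Big)^{1/3}\Big\rfloor\Big\},\quad
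b=\lfloor d/m\rfloor,\quad
\tau=\frac{A\varepsilon}{\sqrt b},\quad
M=\big\lfloor\tau^{-1/(4\lceil s\rceil)}\big\rfloor .
$$

For small $\varepsilon_0$ we have $m\ge\max(2,cd_\varepsilon)$ and $b\tau^2\le1$. Since $b\ge d/(2m)$, we also have $2\tau m\le\alpha$ and $\tau\le C(\varepsilon^2/d)^{1/3}$. In particular $M$ is large and $\log M\ge c\log(d/\varepsilon)$.

*A smooth random partition.* For $a\in\{1,\dots,M\}^{m-1}$ and $y\in[0,1]^{m-1}$, let $\pi_a(y)$ be proportional to $e^{-|My-a|^2}$, with $\sum_a\pi_a(y)=1$. The normalizing sum is a product of $m-1$ factors, each at least $e^{-1}$. Consequently

$$
\sum_a\Big(\int\sqrt{\pi_a}\Big)^2\le(C/M)^{m-1}.\tag{5.5}
$$

Take standard exponential variables $\zeta_a$ and uniform signs $\sigma_a$, all independent. Define

$$
T_a(y)=\frac{\zeta_a}{\pi_a(y)},\qquad
p_a(y)=\frac{T_a(y)^{-2}}{\sum_{a'}T_{a'}(y)^{-2}},\qquad
W(y)=\sum_a\sigma_ap_a(y).
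$$

We need three properties.

First, as a function of $y_j$, the vector $(p_a)$ is an exponential family with statistic $4Ma_j\le4M^2$. Thus $|W|\le1$ and $|\partial_j^rW|\le CM^{2r}$ for $r\le\lceil s\rceil$, for all values of $\zeta$ and $\sigma$.

Second, $T(y)=\min_aT_a(y)$ is standard exponential. Given $T$ and the minimizing index, every other $T_a$ has a density bounded by $\pi_a$ on $(T,\infty)$. Hence

$$
E\frac1{\max_ap_a}=E\sum_a(T/T_a)^2\le1+ET=2 .
$$

By Jensen's inequality, $EW(y)^2=E\sum_ap_a(y)^2\ge1/4$. It follows that

$$
P\Big(\int W^2\ge1/8\Big)\ge1/8.\tag{5.6}
$$

Third, if $T(y),T(y')\le t$, then $p_a(y)p_a(y')\le\min\{1,(t\sqrt{\pi_a(y)\pi_a(y')}/\zeta_a)^4\}$. The expectation of this bound is at most $\frac43t\sqrt{\pi_a(y)\pi_a(y')}$. With $t=(m-1)\log M$ and (5.5), we obtain for large $M$

$$
E\sum_a\Big(\int p_a\Big)^2\le2e^{-t}+\tfrac43t(C/M)^{m-1}\le M^{-(m-1)/2}.\tag{5.7}
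$$

*The alternatives.* Form $b$ disjoint blocks of $m$ coordinates, and write block $l$ as $(y_{0l},y_l)\in[0,1]\times[0,1]^{m-1}$. Set

$$
Z_l=(2y_{0l}-1)W(y_l),\qquad f=\prod_{l=1}^b(1+\tau Z_l).
$$

This is a density. We have $J_{ij}(\log f)\le2\tau$ within a block and $J_{ij}(\log f)=0$ otherwise, so (2.2) holds. The derivatives of $\log f$ in one coordinate, up to order $\lceil s\rceil$, are at most $C\tau M^{2\lceil s\rceil}\le C\sqrt\tau$. Thus $f\in\mathcal F_d$ for small $\varepsilon_0$.

On the event in (5.6), $\|f-1\|_2^2\ge b\tau^2/24$. Under the uniform law,

$$
f-1=\sum_l\tau Z_l\prod_{l'<l}(1+\tau Z_{l'})
$$

is a sum of martingale differences, and $\int(1+\tau Z_l)^4\le1+11\tau^2$. Burkholder's inequality therefore bounds $\|f-1\|_4$ by an absolute multiple of $\tau\sqrt b$. By Hölder's inequality,

$$
\|f-1\|_1\ge\|f-1\|_2^3/\|f-1\|_4^2\ge c_0A\varepsilon,
$$

with an absolute constant $c_0$. Choose $A$ so that $c_0A>64$.

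*Testing.* A block can be generated by drawing $y$ uniformly, drawing a label $a$ with probability $p_a(y)$, and drawing $y_0$ from the density $1+\tau\sigma_a(2y_0-1)$. The points $y$ and the labels are independent of $\sigma$. If all $nb$ labels in the sample are distinct, averaging over $\sigma$ makes the variables $y_0$ independent and uniform. By (5.7), the law of the sample, averaged over $(\zeta,\sigma)$, is within total variation $(nb)^2M^{-(m-1)/2}$ of the uniform law.

Suppose that $\tilde f$ has risk at most $\varepsilon$ on $\mathcal F_d$. By Markov's inequality, the event $\|\tilde f-1\|_1>32\varepsilon$ has probability at most $1/32$ under the uniform law and at least $1/8-1/32$ under the averaged law. Hence $(nb)^2M^{-(m-1)/2}\ge1/16$, that is,

$$
\log n\ge\tfrac14(m-1)\log M-\log(4b).
$$

If $m=d$, then $b=1$. Otherwise $\log b\le\log d\le C\log M$, and $m$ is as large as we wish when $\varepsilon_0$ is small. In both cases $\log n\ge cm\log M\ge cd_\varepsilon\log(d/\varepsilon)$. □

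***Proof of Theorem 3.2.*** We begin with the lower bound. Put $\beta=(1+\alpha)/2>1$. Choose a smooth $\xi:[0,1]\to[-1,1]$ with $\xi(1-y)=-\xi(y)$ and $\beta\int\xi^2>1$. For a constant $m$, chosen below, form $b=\lfloor d/m\rfloor$ blocks of size $m$. Let $S_l$ be the mean of $\xi(x_j)$ over block $l$, and let

$$
f_0\ \propto\ \exp\Big(\frac{\beta m}2\sum_{l=1}^bS_l^2\Big)
$$

be the corresponding product of Curie–Weiss densities.

For small $t>0$, the number $\gamma=\log\int e^{t\xi}-t^2/(2\beta)$ is positive. Since $\beta S^2/2\ge tS-t^2/(2\beta)$, the normalizing constant of one block is at least $e^{\gamma m}$. Fix $\theta\in(0,1)$ with $\beta\theta^2/2<\gamma$. Under $f_0$, the $S_l$ are independent and symmetric, and for large $m$

$$
P(|S_l|<\theta)\le e^{m(\beta\theta^2/2-\gamma)}\le1/2 .
$$

Take a smooth odd $\chi:\mathbb R\to[-1,1]$ equal to $1$ on $[\theta,\infty)$. Take a smooth $\omega\ge0$ which vanishes on $(-\infty,4/5]$ and has $\omega(1)=2$. By the Gilbert–Varshamov bound, there is a set $\mathcal A\subset\{-1,1\}^b$ with at least $e^{b/8}$ elements and pairwise Hamming distances at least $b/4$. For $a\in\mathcal A$, put

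$$
R_a=\frac1b\sum_la_l\chi(S_l),\qquad U_a=b\,\omega(R_a).
$$

For $a\ne a'$ we have $R_a+R_{a'}\le3/2$, so the closed sets $\{R_a\ge4/5\}$ are disjoint. For $\mathcal T\subset\mathcal A$, let $f_{\mathcal T}$ be the density proportional to $f_0\exp(\sum_{a\in\mathcal T}U_a)$.

Regard $\sum_{a\in\mathcal T}U_a$ as a function of the variables $\xi(x_j)\in[-1,1]$. Near any point, at most one summand is non-zero. Its mixed second derivatives are therefore at most $C/(m^2b)$ between different blocks and $C/m^2$ within a block, with $C$ independent of $m$ and $b$. Thus

$$
\max_i\sum_jJ_{ij}(\log f_{\mathcal T})\le\beta+C/m\le\alpha
$$

for a sufficiently large constant $m$. The derivatives of $\log f_{\mathcal T}$ in one coordinate, of orders $1$ to $\lceil s\rceil$, are bounded in terms of $s$ and $\alpha$. Hence $f_{\mathcal T}\in\mathcal F_d$ for $L\ge L_0(s,\alpha)$.

By reflection of blocks, $Z=\int f_0(e^{U_a}-1)$ does not depend on $a$. The event $R_a=1$ has probability at least $4^{-b}$ under $f_0$, so $Z\ge4^{-b}(e^{2b}-1)\ge1$. The densities $g_a=f_0(e^{U_a}-1)/Z$ have disjoint supports, and

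$$
f_{\mathcal T}=\frac{f_0+Z\sum_{a\in\mathcal T}g_a}{1+Z|\mathcal T|}.
$$

Form $N=\lfloor e^{b/8}/2\rfloor$ disjoint pairs in $\mathcal A$, and let $\mathcal T$ contain one member of each pair, chosen independently and uniformly. Each chosen component has weight $w=Z/(1+ZN)\ge1/(N+1)$.

Reveal the mixture component of every observation. At least $N-n$ pairs are then unobserved, and for each of them the two choices remain equally likely. The two choices give densities at $L^1$ distance $2w$ on the union of the two supports. Each unobserved pair thus contributes at least $w$ to the Bayes risk. For $n\le N/2$, the risk is at least $(N-n)/(N+1)\ge1/4$. This proves the lower bound.

The upper bound uses only Assumption 1. Expand $\sqrt f$ in the tensor Haar basis, with coefficients $\theta_v$. In one coordinate, give level $0$ to the constant and level $\ell\ge1$ to the $2^{\ell-1}$ wavelets of the $\ell$th generation. The square root of each one-dimensional conditional density is Hölder continuous of order $\min(s,1)$, with constant $C$. Its squared coefficients at level $\ell$ therefore sum to at most $C4^{-\ell\min(s,1)}$. Integrating over the other coordinates and summing over $i$ gives

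$$
\sum_v\big(\ell_1(v)+\dots+\ell_d(v)\big)\theta_v^2\le Cd .
$$

Truncation at total level $r=\lceil C'd/\varepsilon^2\rceil$, with $C'$ large, causes an $L^2$ error of at most $\varepsilon/100$. The remaining space has dimension at most $2^r\binom{r+d}d\le4^{r+d}$. Apply (2.1) to the squares of an $\varepsilon/100$-net of its unit sphere. □

***Proof of Corollary 3.3.*** The stated condition is equivalent to $d_n^{1/3}\log d_n=o(\log n)$. It is sufficient by Theorem 2.4. Conversely, suppose that the risk tends to zero, and fix $\varepsilon\le\varepsilon_0$. For large $n$ with $d_n\ge1/\varepsilon$, Theorem 3.1 gives $d_n^{1/3}\log d_n\le C\varepsilon^{2/3}\log n$. For large $n$ with $d_n<1/\varepsilon$, this inequality is immediate. Let $\varepsilon\to0$. □
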